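# Online Clustering with Former Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means clustering, a *leader* is an optimal solution for a prefix of the stream. Always playing the latest leader can incur linear regret. We ask how well an algorithm can do if it may play any former leader, but nothing else.

Fix $k\ge2$ and the dimension $d$, and consider oblivious streams of $T$ points in the unit box. For $k=2$, the minimax expected regret of such algorithms is $\tilde\Theta(T^{(d+4)/(d+6)})$. If the algorithm may also recombine centers from different former leaders, it is $\tilde\Theta(T^{(d+3)/(d+5)})$ for every $k\ge2$. Without recombination and for general $k$, it is $T^{1-\Theta(1/(kd))}$; here we leave the exact exponent open.

The upper bounds are attained by multiplicative weights over former leaders with periodic restarts. The lower bounds hold for all randomized algorithms that obey the restriction. They use streams with a continuum of nearly optimal clusterings, along which the leader can be steered.

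## 1 Introduction

### 1.1 Structure of the Paper

This section poses the question and states the answer. Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Two lemmas used to construct streams are proved in Appendix A.

### 1.2 Leaders as Experts

In online $k$-means clustering, an algorithm places $k$ centers, sees the next point, and pays the squared distance from that point to the nearest center. Rom [1], and Cohen-Addad, Guedj, Kanade and Rom [2], prove two contrasting facts. The Multiplicative Weight Update Algorithm (MWUA) on a fine grid has regret $\tilde O(\sqrt T)$, whereas Follow The Leader (FTL) can have linear regret once $k\ge2$.

Their experiment on FTL includes a third algorithm, MWUA-FTL, which runs multiplicative weights over the leaders seen so far [1, Section 6.1]. On the stream that defeats FTL, its regret appears sublinear and perhaps logarithmic. This raises a question about the expert set itself:

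> Is FTL merely choosing badly among the leaders, or are the leaders insufficient? How small can the regret be when only former leaders may be played?

The restriction describes a system that obtains its centers by rerunning a batch solver and keeps the old outputs.

### 1.3 Results

An algorithm is *replaying* if it always plays a former leader. It is *recombining* if each center it plays belongs to some former leader.

**Theorem 1.1.** *Fix $k\ge2$ and $d\ge1$. On oblivious streams of length $T$ in $[0,1]^d$, the minimax expected regret is:*

1. *$\tilde\Theta(T^{(d+3)/(d+5)})$ for recombining algorithms;*
2. *$\tilde\Theta(T^{(d+4)/(d+6)})$ for replaying algorithms when $k=2$;*
3. *between $\tilde\Omega(T^{1-2/(\lfloor k/2\rfloor d+6)})$ and $\tilde O(T^{1-2/(kd+5)})$ for replaying algorithms in general.*

Former leaders therefore always suffice for sublinear regret, and never suffice for worst-case regret $\tilde O(\sqrt T)$. For two centers on a line, the exponent is $2/3$ with recombination and $5/7$ without it. In particular, MWUA-FTL has worst-case regret $\tilde\Omega(T^{5/7})$ there, whatever its learning rate.

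## 2 Related Work

### 2.1 Related Problems

**Few Leading Experts.** Gofer et al. [3] bound regret in terms of the number $L$ of distinct leaders. The Leaders algorithm of Hazan and Koren [4] achieves $O(\sqrt{LT\log(LT)})$ by tracking recent leaders. In $k$-means a new point typically moves a centroid, so $L$ can be of order $T$ and these bounds become vacuous.

**Covering the Experts.** Cohen and Mannor [5] restart exponential weights whenever an $\varepsilon$-packing of the experts grows. They obtain regret $\tilde O(\varepsilon T+N+\sqrt{NT})$, where $N$ is the covering number. Our use of restarts follows this idea. Applying it to leaders, with $N=O(\varepsilon^{-kd})$, gives the exponent $1-1/(kd+2)$. We improve on this by emulating a new leader with a mixture of old ones.

**Geometric Tools.** Lemma 4.3 is a cap-volume argument of the kind used in polytope approximation [6]. For $d=1$, the function $h_1$ of Section 5.1 is the mean absolute deviation function of a scaled Student law with two degrees of freedom, on which see [7]. Decomposing polynomials into ridge functions, as in Appendix A, is classical [8].

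### 2.2 Online k-means Clustering Variants

**Efficient Approximation.** Fotakis et al. [9] give polynomial-time algorithms with multiplicative guarantees in finite metrics. Bhattacharjee et al. [10] obtain a constant factor, plus a data-dependent additive term, using $k\,\mathrm{polylog}\,T$ centers.

**Projected Experts.** Gogate et al. [11] run MWUA over a projected grid and maintain running centroids for each expert. None of these works restricts the algorithm to former leaders.

## 3 Preliminaries And Notation

A solution $C$ is a $k$-tuple of centers, viewed as a vector in $\mathbb R^{kd}$, and $|\cdot|$ is the Euclidean norm. Let $\ell(C,x)=\min_{c\in C}|x-c|^2$. For a sequence or a measure in place of $x$, we sum or integrate this loss.

A *leader* $C_t^*$ minimizes $\ell(C,X_{1:t})$, and $\mathrm{OPT}_t$ is the minimum. If the prefix has fewer than $k$ distinct points, the leader lists those points with repetitions. In round $t\ge2$ the *former leaders* are $C_1^*,\dots,C_{t-1}^*$. The first round is unrestricted. The regret is $\sum_t\ell(C_t,x_t)-\mathrm{OPT}_T$, and $T$ is known in advance.

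Leaders are exact, and we do not charge for computing them. The upper bounds allow any fixed tie-breaking rule. The lower bounds hold even if all leaders of every earlier prefix are available.

Constants may depend on $k$ and $d$, and tildes hide powers of $\log T$. We use two standard results.

* Hedge, the exponential form of MWUA, has expected regret $O(\sqrt{n\log E})$ over $n$ rounds with $E$ experts and bounded losses [12].
* The expectation of a convex function of a sample sum is no larger without replacement than with replacement. Consequently Hoeffding's tail bound also holds without replacement [13].

## 4 Regret Minimization Using Restarts

**Algorithm 1.** Divide the stream into blocks of length $n$.

1. During the first block, play $C_1^*$ from round 2 onward.
2. At the start of block $j\ge2$, form the pool $C_n^*,C_{2n}^*,\dots,C_{(j-1)n}^*$. The experts are the members of the pool (replaying version), or all $k$-tuples of their centers (recombining version).
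3. Run Hedge on these experts for the duration of the block, starting from uniform weights.

**Theorem 4.1.** *Let $m=d$ for the recombining version and $m=kd$ for the replaying version. For the replaying version with $k=2$, one may take $m=d+1$. With $n=\lceil T^{4/(m+5)}\rceil$, Algorithm 1 has expected regret $\tilde O(T^{(m+3)/(m+5)})$.*

We first show when a mixture of experts can stand in for a new leader, then count how often this fails.

### 4.1 Emulation by Mixtures

For a point $y$ and a finite set $Y$, define

$$\operatorname{gap}(y,Y)=\min_{\tilde y}\big(|\mathbb E\tilde y-y|+\mathbb E|\tilde y-y|^2\big),$$

where $\tilde y$ ranges over random elements of $Y$.

**Lemma 4.2.** *For a solution $C$, a random solution $\tilde C$ and a point $x$, all in the unit box,*

$$\mathbb E\,\ell(\tilde C,x)\le\ell(C,x)+2\sqrt d\,\max_i\big(|\mathbb E\tilde c_i-c_i|+\mathbb E|\tilde c_i-c_i|^2\big).$$

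*Proof.* Let $c_i$ be nearest to $x$. Take expectations in

$$\ell(\tilde C,x)\le|c_i-x|^2+2\langle\tilde c_i-c_i,c_i-x\rangle+|\tilde c_i-c_i|^2.\qquad\square$$

**Lemma 4.3.** *Let $0<\varepsilon\le1$. Suppose that $y_1,\dots,y_N$ lie in a ball of bounded radius in $\mathbb R^m$, and that $\operatorname{gap}(y_i,\{y_1,\dots,y_{i-1}\})>\varepsilon$ for all $i\ge2$. Then $N=O(\varepsilon^{-(m+1)/2})$.*

*Proof.* Consider the integral of $\operatorname{dist}(p,\{y_1,\dots,y_i\})$ over $p$ in the ball enlarged by 1. It is bounded and nonincreasing in $i$. We bound its decrease at step $i$, translating so that $y_i=0$.

By the minimax theorem there is $v$ with $|v|\le1$ such that $\langle v,y\rangle+|y|^2>\varepsilon$ for every earlier point $y$. Let $p=-sv/2+\zeta$, where $s\in[\frac14,\frac12]$ and $|\zeta|\le\sqrt\varepsilon/4$. Then

$$|y-p|^2-|p|^2\ge s\varepsilon+(1-s)|y|^2-2|\zeta||y|\ge\varepsilon/4-2|\zeta|^2\ge\varepsilon/8.$$

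Put $r=|v|+\sqrt\varepsilon$. Since $|p|\le r$, the distance from $p$ to the set drops by $\Omega(\varepsilon/r)$. These points $p$ fill a tube of volume $\Omega(r\varepsilon^{(m-1)/2})$. The integral therefore drops by $\Omega(\varepsilon^{(m+1)/2})$. □

### 4.2 Counting Novel Leaders

The *novelty* $\nu_j$ of a complete block $j\ge2$ is the least $\nu\ge0$ for which some random expert $\tilde C$ of that block satisfies

$$\mathbb E\,\ell(\tilde C,x)\le\ell(C_{jn}^*,x)+\nu\qquad\text{for all }x\in[0,1]^d.$$

**Lemma 4.4.** *For $0<\varepsilon\le1$, at most $O(\varepsilon^{-(m+1)/2}\log T)$ blocks have novelty above $\varepsilon$.*

*Proof.* Constant factors in the threshold do not matter. For $m=kd$, apply Lemmas 4.2 and 4.3 to the leaders of the novel blocks. For recombination, each center can be emulated separately. Every novel leader thus has a center with gap $\Omega(\varepsilon)$ from the earlier centers in the pool. Choose one such center per novel block and apply Lemma 4.3 in $\mathbb R^d$.

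It remains to treat replaying with $k=2$. Let $\mu_t$ be the mean of $X_{1:t}$, and let $V_t=(\ell(\mu_t,X_{1:t})-\mathrm{OPT}_t)/t$. Write $C_t^*=(c_t,c_t')$, with $c_t$ the center farther from $\mu_t$. The centers are the centroids of their clusters. Hence $\mu_t$ lies between them and $V_t=|c_t-\mu_t|\,|c_t'-\mu_t|$. When $c_t\ne\mu_t$, this gives

$$c_t'=\mu_t-V_t\frac{c_t-\mu_t}{|c_t-\mu_t|^2}.\tag{1}$$

For $s<t$, put $\tau=\ln t-\ln s$. The empirical distributions of the two prefixes have total variation distance at most $\tau$, so $|\mu_t-\mu_s|=O(\tau)$.

Group the block ends with $|c_t-\mu_t|<\varepsilon$ by intervals of length $\varepsilon$ for $\ln t$. There are $O(\varepsilon^{-1}\log T)$ groups, and all but the first member of each have novelty $O(\varepsilon)$.

Group the other block ends by the scale $R=2^i\varepsilon$ with $R\le|c_t-\mu_t|<2R$, and then by intervals of length $R$ for $\ln t$. Let $s<t$ lie in one group. By optimality, $V_s-V_t$ is at most the difference between the two empirical means of $\ell(\mu_t,\cdot)-\ell(C_s^*,\cdot)$. This function is $O(R)$. Exchanging $s$ and $t$ gives the other direction, so $|V_s-V_t|=O(R\tau)$.

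Put $v_t=(c_t-\mu_t)/R$. Inversion is smooth on the annulus $1\le|v|\le2$, and $V_t\le4R^2$. Thus (1) gives

$$C_s^*-C_t^*=R\,J_t(v_s-v_t)+O(R|v_s-v_t|^2+\tau)$$

for a linear map $J_t$ of bounded norm.

Within a group, the points $y_t=(v_t,(\ln t)/R)\in\mathbb R^{d+1}$ have bounded diameter. Suppose $y_t$ has gap at most $\varepsilon/R$ from the earlier ones. The corresponding random $s<t$ has $\mathbb E\tau\le\varepsilon$, so both $|\mathbb EC_s^*-C_t^*|$ and $\mathbb E|C_s^*-C_t^*|^2$ are $O(\varepsilon)$. The novelty is then $O(\varepsilon)$.

By Lemma 4.3, each group has $O((R/\varepsilon)^{(d+2)/2})$ exceptions. There are $O(R^{-1}\log T)$ groups at scale $R$, and summing over the dyadic scales $R=O(1)$ finishes the proof. □

### 4.3 Regret Bound

*Proof of Theorem 4.1.* The loss of $C_{jn}^*$ on block $j$ is at most $\mathrm{OPT}_{jn}-\mathrm{OPT}_{(j-1)n}$. Some expert loses at most $n\nu_j$ more. Summing over the blocks, and paying $O(n)$ for the first and last, bounds the regret by

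$$O\big(n+T\sqrt{(\log T)/n}\big)+n\sum_j\nu_j.$$

There are at most $T/n$ terms in the sum, so Lemma 4.4 gives

$$\sum_j\nu_j=\int_0^d\#\{j:\nu_j>\varepsilon\}\,d\varepsilon=\tilde O\big((T/n)^{1-2/(m+1)}\big).$$

Substituting $n$ proves the bound. □

## 5 Lower Bounds for Former Leaders

**Theorem 5.1.** *Let $D=\lfloor k/2\rfloor d$ for replaying algorithms and $D=d-1$ for recombining algorithms. For all large $T$ there is a distribution over streams on which every such algorithm has expected regret $\tilde\Omega(T^{(D+4)/(D+6)})$.*

The construction has three components.

1. A continuum of solutions is made optimal at once.
2. A moving perturbation steers the leader through this continuum, so that old leaders keep falling behind.
3. Each block of the stream is shuffled. A recent leader has been lucky on the revealed part of its block, so it tends to be unlucky on the rest.

We work in a bounded region of $\mathbb R^d$. Rescaling to the unit box costs a constant factor.

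### 5.1 A Flat Loss Landscape

Write $x=(\bar x,x_d)$, and let $e$ be the last basis vector. For a pair $C=(c,c')$ close to $(e,-e)$, put

$$\omega=c_d-c'_d,\qquad\theta=\frac{\bar c-\bar c'}{\omega},\qquad b=\frac{|c|^2-|c'|^2}{2\omega},\qquad z=(\theta,b)\in\mathbb R^d.$$

With $\xi_z(x)=x_d+\langle\theta,\bar x\rangle-b$, we have

$$|x-c'|^2-|x-c|^2=2\omega\,\xi_z(x).\tag{2}$$

So $z$ describes the bisector, whose *height* over a base point $p\in\mathbb R^{d-1}$ is $y_p=b-\langle\theta,p\rangle$. The heights $y_1,\dots,y_d$ over the origin and the standard basis vectors are linear coordinates for $z$.

For a probability measure $\mu$ of mean zero, (2) gives

$$\ell(C,\mu)=\int|x|^2d\mu+\tfrac12|C|^2-\omega H_\mu(z),\qquad H_\mu(z)=\int|\xi_z|\,d\mu.\tag{3}$$

Our model for $H_\mu$ is $h_\kappa(z)=\sqrt{\kappa^2(1+|\theta|^2)+b^2}$, with $\kappa$ close to 1. Define

$$\hat\theta=\frac{(\theta,1)}{\sqrt{1+|\theta|^2}},\qquad\beta=\frac b{\sqrt{1+|\theta|^2}},\qquad R_\kappa=\sqrt{\kappa^2+\beta^2}.$$

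The two centers have the form $c_\perp+(\beta\pm r)\hat\theta$ with $c_\perp\perp\hat\theta$. Let $P_\kappa(z)$ be the pair with $c_\perp=0$ and $r=R_\kappa$. Since $\omega h_\kappa(z)=2rR_\kappa$,

$$\Gamma_\kappa(C):=\tfrac12|C|^2+\kappa^2-\omega h_\kappa(z)=|c_\perp|^2+(r-R_\kappa)^2=\tfrac12|C-P_\kappa(z)|^2.\tag{4}$$

Thus, when $H_\mu=h_\kappa$, all the pairs $P_\kappa(z)$ tie. Each center of $P_\kappa(z)$ is bi-Lipschitz in $z$ near 0, since its differential there is $(\theta,b)\mapsto(\pm\kappa\theta,b)$.

The next two lemmas, proved in Appendix A, turn perturbations of $h_1$ into streams.

**Lemma 5.2 (Realization).** *Consider functions $\phi(z)=f(z)+\sum_{i=1}^dg_i(y_i)$ such that, uniformly as $T\to\infty$:*

* *$f$ is real analytic, and extends to a fixed complex neighborhood of 0 on which $f-h_1=o(1)$;*
* *each $g_i$ is $C^1$ and piecewise $C^2$, with $g_i,g_i',g_i''=o(1)$ on $[-1,1]$.*

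*There is $\delta_0>0$ such that, for every small fixed $\delta>0$ and all large $T$, each $\phi$ has a probability measure $\mu$ of mean zero with these properties.*

1. *$H_\mu\le\phi+O(1/T)$ for $|z|\le\delta_0$, and $H_\mu=\phi+O(1/T)$ on a smaller fixed neighborhood of 0.*
2. *$\ell((e,-e),\mu)\le\delta$.*
3. *$\mu$ has mass $1/4$ at each of $\pm e$, and mass $\Omega(1)$ at each vertex of a fixed small $d$-simplex around $e$.*
4. *$\mu$ is supported on $O(\log^dT)$ possibly degenerate segments, which lie in a bounded region and do not depend on $\phi$.*

**Lemma 5.3 (Rounding).** *Let $(\mu_t)$, for $t$ in an initial interval of $[0,T]$, be a nondecreasing family of measures, with $\mu_t$ of total mass $t$. Suppose they are supported on $\tilde O(1)$ segments in a bounded region. There is a sequence of points whose first $t$ terms match $\mu_t$ up to $\tilde O(1)$, for every integer $t$, both in the mass of each segment and in the integral of every bounded 1-Lipschitz function.*

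### 5.2 The Stream

Let $q=\lfloor k/2\rfloor$ for replaying and $q=1$ for recombining. Place $q$ translated copies of the above configuration, called *gadgets*, and $k-2q$ single points, all a large constant distance apart. These are the $k-q$ *components*. The translates of $\pm e$ and the single points are the $k$ *anchors*, and $C^\circ$ is the tuple of anchors.

A solution is *near* if it has one center within a small fixed distance of each anchor. We take this distance small enough that $|z|\le\delta_0$ in every gadget, and order the centers by their anchors. For a near solution, list the coordinates of all gadgets as $y=(y_1,\dots,y_{qd})$, and let $\omega_i$ be the value of $\omega$ in the gadget of $y_i$. Extend $\Gamma_\kappa$ by summing over the gadgets and adding the squared distances of the remaining centers to their anchors.

**Parameters.** For an integer $Q$, put

$$\lambda=2\lceil\log Q\rceil,\quad\rho=\lambda^{-9},\quad n=Q^4/\rho^4,\quad B=\sqrt n/\lambda^3,\quad N=Q^{D+2},\quad n'=(k-q)n.$$

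Choose the largest $Q$ with $2n'N\le T$, so that $T=\Theta(nN)$. There will be $N$ blocks of length $n'$, each forcing regret $\Omega(\rho\sqrt n)$. Errors of size $\tilde O(Q^{3/2})$ are $o(\rho B)$, and we absorb them without comment.

**Profiles.** For $i\le D$, choose a smooth even function $\eta_i$ of period $\Pi_i=8Q$ such that:

* $\eta_i(w)=w^2$ on $[-3,3]$;
* $\eta_i'\ge0$ on $[0,4Q]$, and $\eta_i'\ge4$ on $[2,2Q]$;
* its first three derivatives are bounded by an absolute constant.

In the recombining case there is one more coordinate, $i=d$. For it, take $\Pi_d=8Q^2$ and $\eta_d(w)=Q^4\eta(w/Q^2)$. Here $\eta$ is a fixed smooth even function of period 8, nondecreasing on $[0,4]$ and equal to $w^2$ on $[-1,1]$.

**Target loss.** Time $s\in[0,N]$ is measured in blocks. Put $\kappa_s=1+\rho s/N$ for replaying and $\kappa_s=1$ for recombining. With $w_i=\Pi_iy_i/\rho$ and a large constant $K$, define

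$$F_s(C)=n(N+s)\Gamma_{\kappa_s}(C)+B\sum_{i=1}^{qd}\omega_i(KQ)^{i-1}\eta_i\big(w_i-s/Q^{i-1}\big),$$

$$\chi(C)=\rho^{-2}\sqrt n\sum_{i=1}^{qd}\omega_i(|y_i|-2\rho)_+^2.$$

A zero of $F_s$ is *ideal at time $s$*. In each coordinate $y_i$ the ideal values are spaced $\rho$ apart, and they advance like the wheels of an odometer. The term $\chi$ keeps the leader close to $C^\circ$, which is ideal at time 0.

By (4), one gadget contributes $n(N+s)(\frac12|C|^2+\kappa_s^2)-\omega\Phi_s(z)$ to $F_s+\chi$. Here $\Phi_s$ is $n(N+s)h_{\kappa_s}$ minus a sum of functions of single coordinates $y_i$.

Lemma 5.2 applies to $\Phi_0/(nN)$ and to every $(\Phi_{j+1}-\Phi_j)/n$. Indeed, their analytic parts are $h_1+O(\rho)$. Their other parts, with two derivatives, are $O(BQ^2/(\rho^2n))=O(\lambda^{-3})$. We apply the lemma with a sufficiently small constant $\delta$.

**Order of arrival.** The *preamble* gives mass $nN$ to each component, using the measure for $\Phi_0/(nN)$ in each gadget. It begins with $nN/4$ copies of every anchor, and the rest of its measure arrives at a uniform rate. Block $j=0,\dots,N-1$ then gives mass $n$ to each component, using the measure for $(\Phi_{j+1}-\Phi_j)/n$.

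Round everything after the initial anchors by Lemma 5.3. Finally, permute each block independently and uniformly at random.

Let $L_j(C)$ be the loss on everything before block $j$, which is deterministic. By (3) and the two lemmas there are constants $a_j$ such that, on near solutions,

$$\begin{aligned}L_j&\ge a_j+F_j+\chi-\tilde O(1),\\ L_{j+1}-L_j&\ge a_{j+1}-a_j+F_{j+1}-F_j-\tilde O(1).\end{aligned}\tag{5}$$

Both are equalities up to $\tilde O(1)$ when $y=o(1)$.

### 5.3 Locating the Leaders

While the initial anchors arrive, leaders consist of anchors. Every later leader is near, because each anchor has $nN/4$ copies and $C^\circ$ loses only $O(\delta nN)$ on the entire stream.

Call a near solution *settled at time $s$* if

$$y=O(\rho),\qquad\Gamma_{\kappa_s}=\tilde O\Big(\frac Q{nN}\Big),\qquad\operatorname{dist}\big(w_i-s/Q^{i-1},\Pi_i\mathbb Z\big)=\tilde O(Q^{-1/2})\quad\text{for all }i.$$

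Such a solution is within $O(\rho)$ of $C^\circ$, so $\omega_i=2+O(\rho)$.

**Lemma 5.4.** *Every near leader of the preamble is settled at time 0. Every algorithm under consideration loses at least $a_0-\tilde O(\sqrt{nN})$ on the preamble.*

*Proof.* After a fraction $u$ of its second part, the underlying measure is $u$ times the whole preamble plus $1-u$ times the initial anchors. Comparing a leader $C$ with $C^\circ$ gives

$$u(F_0+\chi)(C)+(1-u)\frac{nN}4|C-C^\circ|^2=\tilde O(1).$$

The first term shows that $C$ is settled when $u\ge\frac12$, and the second does so when $u\le\frac12$.

When $t$ points of the preamble remain, all available centers are within $\tilde O(t^{-1/2})$ of anchors. The algorithm can therefore gain only $\tilde O(t^{-1/2})$ over $C^\circ$ in that round. It gains nothing on the initial anchors. Summing over $t$ proves the bound. □

Fix block $j$. For $u\in\{0,1/n',\dots,1\}$, let $Z_u(C)$ be the loss on its first $un'$ points minus $u(L_{j+1}-L_j)(C)$. Put $Y_u=Z_u-Z_u(C^\circ)$. Both have mean zero, and $Y_0=Y_1=0$.

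With probability at least $1-1/T$, the following event $\mathcal E$ holds:

$$Y_v-Y_u\text{ is }O\big(\sqrt{(v-u)n\lambda}\big)\text{-Lipschitz, for all blocks and all }u<v.\tag{6}$$

To see this, note that almost everywhere the gradient in a center $c$ is a centered sample sum of $2(c-x)\mathbf 1[x\in S]$, where $S$ is the Voronoi cluster of $c$ in the block. Each such $S$ is cut out by $k-1$ halfspaces, so there are $T^{O(1)}$ possibilities. Apply Hoeffding's bound to the sums of $\mathbf 1[x\in S]$ and $x\mathbf 1[x\in S]$, and take a union bound.

Choose solutions $A,A'$ that are ideal at time $j$, have all $|y_i|\le\rho$, and differ by $\rho$ in $y_1$. Put $M_u=\min\{Y_u(A),Y_u(A')\}$.

**Lemma 5.5.** *On $\mathcal E$, every leader $C$ at time $s=j+u$ is settled at time $s$ and satisfies $Y_u(C)\le M_u+O(\rho B)$.*

*Proof.* The loss on the prefix is $(1-u)L_j+uL_{j+1}+Z_u$. Except for the term $i=1$, all terms of $F_s$ have second time derivative $\tilde O(Q)$. Specifically, it is $O(B/Q)$ for $i\ge2$. For the $\Gamma$ term it is $O(n/N)$ in the replaying case, where $N\ge Q^3$, and zero otherwise. Hence

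$$(1-u)F_j+uF_{j+1}=G+u(1-u)B\omega_1+\tilde O(Q),$$

where $G$ is $F_s$ with $\eta_1(w)$ replaced by

$$(1-u)\eta_1(w+u)+u\,\eta_1(w+u-1)-u(1-u).$$

This periodic function equals $w^2$ for $|w|\le2$, and is at least $3/4$ at distance 2 or more from $\Pi_1\mathbb Z$. So $G\ge0$, and $G$ vanishes on ideal solutions.

Let $I$ be ideal at time $s$ with $y(I)=o(1)$. By (5) and the optimality of $C$,

$$G(C)+\chi(C)+Y_u(C)\le\chi(I)+Y_u(I)+O(B|C-I|)+\tilde O(Q).\tag{7}$$

First obtain $I$ by following $A$ or $A'$ from time $j$ to time $s$. It moves by $O(\rho/Q)$, and $\chi(I)=0$. By (6),

$$G(C)+\chi(C)\le O(\sqrt{n\lambda})\,|C-I|+\tilde O(Q).$$

This gives $\Gamma_{\kappa_s}(C)=\tilde O(Q^2/(nN))$, so $|C-I|=O(|y|+\rho)$ by (4). If $|y|/\rho$ exceeded a large constant, then $\chi(C)=\Omega(\rho^{-1}\sqrt n\,|y|)$, contradicting the last display. Thus $y=O(\rho)$. Now (7) gives the claimed bound on $Y_u(C)$, and also $G(C)=O(\rho\sqrt{n\lambda})=o(B)$.

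Consequently each $w_i-s/Q^{i-1}$ is within $o(1)$ of $\Pi_i\mathbb Z$, and some ideal $I$ has $|C-I|=\tilde O(1/Q)$. Both $\chi$ and $Y_u$ are $\tilde O(Q^2)$-Lipschitz. Applying (7) to this $I$ yields $G(C)=\tilde O(Q)$, so $C$ is settled. □

**Lemma 5.6 (Old Leaders Fall Behind).** *Let $C$ be settled at time $s\le j+u$, and put $\alpha=\min\{1,j+u-s\}$. Then*

$$(F_{j+1}-F_j)(C)\ge4B\big(\tfrac12-u+\alpha\big)-O(\rho B).$$

*Proof.* Let $v\in[j,j+1]$ and $\tau=v-s\ge-1$. We claim that

$$\partial_vF_v(C)\ge4B\min\{\tau,2\}-O(\rho B).\tag{8}$$

Up to $\tilde O(Q^{3/2})$, term $i$ has derivative $\omega_iBK^{i-1}\eta_i'(\tau/Q^{i-1})$.

For recombining, the $\Gamma$ term has nonnegative derivative. For replaying, (4) shows that each gadget contributes at least

$$2n(N+v)(\partial_vR_{\kappa_v})(R_{\kappa_v}-r)=\Theta(\sqrt n)\,\tau/Q^D\pm\tilde O(Q^{3/2}).$$

Here we used $\partial_vR_{\kappa_v}=\Theta(\rho/N)$ and $r=R_{\kappa_s}\pm\tilde O(\sqrt{Q/(nN)})$. The single points contribute nonnegatively. Up to the stated errors, there are three cases.

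* If $\tau\le2$, term 1 contributes $2\omega_1B\tau$, and the others contribute at least $-\tilde O(Q)$.
* If $2Q^{i-1}\le\tau\le2Q^i$ with $1\le i\le D$, term $i$ contributes at least $4\omega_iBK^{i-1}$. Later terms and the $\Gamma$ term are nonnegative. Earlier terms, if any, total $O(BK^{i-2})$. For large $K$ the sum is at least $8B-O(\rho B)$.
* If $\tau\ge2Q^D$, the same argument applies to term $d$ in the recombining case, since $\eta_d'\ge4$ on $[2,Q^2]$. In the replaying case the $\Gamma$ term contributes $\Omega(\sqrt n)$, which dominates the remaining $O(B)$.

This proves (8). Since $\min\{\tau,2\}\ge v-j-u+\alpha$, integrating over $v$ proves the lemma. □

### 5.4 Regret Bound

Suppose a fraction $u<1$ of block $j$ has been revealed. The next point is uniform among the remaining ones, so the conditional expected loss of $C$ is

$$\frac1{n'}\Big(a_{j+1}-a_j-\frac{Z_u(C^\circ)}{1-u}+\Xi_u(C)\Big),\tag{9}$$

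where

$$\Xi_u=L_{j+1}-L_j-(a_{j+1}-a_j)-\frac{Y_u}{1-u}.$$

**Lemma 5.7.** *On $\mathcal E$, every solution $C$ that the algorithm may play satisfies*

$$\Xi_u(C)\ge4B\big(\tfrac12-u\big)-\frac{M_u}{1-u}-\operatorname{err}(u),$$

*where $\operatorname{err}$ is deterministic and has average $o(\rho\sqrt n)$ over the block.*

*Proof.* There are three kinds of solutions.

*Near former leaders.* Let $C$ be a leader from time $s$, with $s=0$ for the preamble, and define $\alpha$ as in Lemma 5.6. Then

$$Y_u(C)-M_u\le O\big(\rho B+\rho\sqrt{\alpha n\lambda}\big).$$

For a leader of the current block, this follows from Lemma 5.5 and (6). For an older one, it follows from (6), $Y_0=0$ and $\alpha\ge u$. In both cases we use that $C,A,A'$ are within $O(\rho)$ of $C^\circ$, where every $Y_u$ vanishes.

If $1-u\ge\lambda^{-2}$, the arithmetic–geometric mean inequality gives

$$\frac{Y_u(C)-M_u}{1-u}\le4B\alpha+O\big(\lambda^2\rho B+\lambda^5\rho^2n/B\big)=4B\alpha+O(\rho\sqrt n/\lambda).$$

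Otherwise, (6) and $Y_1=0$ bound the left side by $O(\rho\sqrt{n\lambda/(1-u)})$. These last rounds contribute $O(\rho\sqrt{n/\lambda})$ to the average. The claim now follows from (5) and Lemma 5.6.

*Near recombinations.* Here $q=1$ and $F_{j+1}-F_j=n\Gamma_1+\omega g(z)$, where $g$ has Hessian $o(n)$. Let the gadget's centers $c,c'$ come from leaders with bisectors $z_1,z_2$ and capped ages $\alpha_1,\alpha_2$. An initial anchor counts as coming from $C^\circ$ at time 0.

Move the parents' pairs to $P_1(z_1)$ and $P_1(z_2)$, and all other centers to their anchors. Each center moves by $\tilde O(\sqrt{Q/(nN)})$. This changes $\Xi_u$ and $Y_u/(1-u)$ by only $\tilde O(Q^{3/2})$, since both are $O(n)$-Lipschitz.

Now $R_1^2=1+\beta^2$ gives the identities

$$|x|^2+1-|x-c|^2=2c_d\,\xi_{z_1}(x),\qquad|x-c'|^2-|x|^2-1=2|c_d'|\,\xi_{z_2}(x).$$

Adding them and using (2), we find $\omega z=c_dz_1+|c_d'|z_2$, with $c_d,|c_d'|=1+O(\rho)$.

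Put $\Delta=|z_1-z_2|$. By (4) and the bi-Lipschitz property, $\Gamma_1(C)=\Omega(\Delta^2)$. By the Hessian bound,

$$\omega g(z)\ge c_dg(z_1)+|c_d'|g(z_2)-o(n)\Delta^2.$$

Lemma 5.6 gives $g(z_l)\ge2B(\frac12-u+\alpha_l)-O(\rho B)$ for $l=1,2$. Therefore

$$(F_{j+1}-F_j)(C)\ge4B\big(\tfrac12-u+\min_l\alpha_l\big)-O(\rho B)+\Omega(n\Delta^2).$$

The solution $C$ is within $O(\Delta)$ of its younger parent, so their values of $Y_u/(1-u)$ differ by $O(\Delta\sqrt{n\lambda/(1-u)})$. The term $\Omega(n\Delta^2)$ absorbs this at a cost of $O(\lambda/(1-u))$, whose average is $O(\lambda^2)$. The estimates of the first case, applied to that parent, finish this case.

*Solutions that are not near.* All available centers are within $O(\rho)$ of anchors, so some anchor has no center within distance 1. The loss of $C$ on the block is then at least $n/4-\tilde O(1)$. Evaluating (5) at $C^\circ$ gives $a_{j+1}-a_j\le q\delta n+o(n)$. Hence

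$$\Xi_u(C)+\frac{M_u}{1-u}\ge\frac n8-O\Big(\sqrt{\frac{n\lambda}{1-u}}\Big)\ge2B-O\Big(\frac\lambda{1-u}\Big).\qquad\square$$

*Proof of Theorem 5.1.* Put $W_u=Y_u(A)-Y_u(A')$. Then $\mathbb E[-M_u]=\frac12\mathbb E|W_u|\ge0$.

The variable $W_u$ is a centered sample sum of $f=\ell(A,\cdot)-\ell(A',\cdot)$, and $f=O(\rho)$. On the simplex of the first gadget, $f$ is affine with gradient of norm $\Omega(\rho)$. Each vertex occurs $\Omega(n)$ times in the block, so $f$ has variance $\Omega(\rho^2)$ over the block.

For $u\in[\frac14,\frac34]$ it follows that $\mathbb EW_u^2=\Omega(\rho^2n)$. Comparison with sampling with replacement gives $\mathbb EW_u^4=O(\rho^4n^2)$. By Hölder's inequality, $\mathbb E|W_u|=\Omega(\rho\sqrt n)$.

Sum (9) over the block and take expectations. The terms $Z_u(C^\circ)$ have mean zero, and the terms $\frac12-u$ have nonnegative sum. By Lemma 5.7, the expected loss on block $j$ is at least $a_{j+1}-a_j+\Omega(\rho\sqrt n)$. The failure of $\mathcal E$ changes the total over all blocks by only $O(1)$.

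Together with Lemma 5.4, the expected total loss is at least

$$a_N+\Omega(N\rho\sqrt n)-\tilde O(\sqrt{nN}).$$

A solution that is ideal at time $N$ and has $\chi=0$ loses $a_N+\tilde O(1)$. Pad the stream to length $T$ with copies of one of its centers. The expected regret is $\tilde\Omega(Q^{D+4})$, and $T=\tilde\Theta(Q^{D+6})$. □

Theorems 4.1 and 5.1 together prove Theorem 1.1.

## 6 Conclusion

### 6.1 Summary

For fixed $k\ge2$ and $d$, restricting an online clustering algorithm to former leaders preserves sublinear regret but costs a polynomial factor in $T$. We determined the exponent for all $k$ when centers may be recombined, and for $k=2$ when they may not.

### 6.2 Comparison with Previous Work

The lower bound of [1, 2] concerns one rule for choosing among leaders, whereas Theorem 5.1 covers every rule. Theorem 4.1 applies where the leader-counting bounds of [3, 4] are vacuous. It also improves the exponent obtainable by the covering method of [5] for every $k\ge2$ and $d\ge1$. For two centers on a line, the improvement is from $3/4$ to the optimal $5/7$.

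### 6.3 Extensions

Two questions remain open. The first is the exact replaying exponent for $k\ge3$, which appears to need an analogue of (1). The second is whether MWUA-FTL, which never resets its weights, has sublinear worst-case regret.

## Appendix A: Constructing Streams

### A.1 Proof of Lemma 5.2

Expand $f$ in the coordinates $y_1,\dots,y_d$. By Cauchy's estimates, the coefficients of degree $l$ have absolute sum at most $K_0^{l+1}$ for a constant $K_0$. For small $\delta_0$, the degrees above $\log_2T$ contribute $O(1/T)$ on $|z|\le\delta_0$.

For the remaining degrees $l\ge3$, use the polarization identity

$$y_{i_1}\cdots y_{i_l}=\frac1{l!}\sum_{\emptyset\ne I\subseteq[l]}(-1)^{l-|I|}\Big(\sum_{j\in I}y_{i_j}\Big)^l.$$

An average of heights is the height over the average base point. So the part of degree $l$ becomes $\sum_p\gamma_{l,p}y_p^l$, with $\sum_p|\gamma_{l,p}|\le K_0(6K_0)^l$. In total this uses $O(\log^dT)$ bounded base points.

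The squares $y_p^2$, over all $p\in\mathbb R^{d-1}$, generate a dense convex subcone of the positive semidefinite forms. Hence a fixed finite set of them represents every form close enough to $|z|^2/2$, with bounded nonnegative coefficients. By first subtracting a small multiple of $\sum_iy_i^2$, we may require the coefficients of $y_1^2,\dots,y_d^2$ to be bounded away from zero.

Let $\sigma=O(\delta_0)$ bound all heights in use on $|z|\le\delta_0$. Add $l^2\sigma^{l-2}|\gamma_{l,p}|y_p^2$ to each term $\gamma_{l,p}y_p^l$, making it convex on $[-\sigma,\sigma]$, and subtract the same amount from the quadratic part of $f$. That part now differs from $|z|^2/2$ by a form of norm $O(\sigma)+o(1)$. Fix $\delta_0$ small enough for the preceding paragraph to apply. For large $T$, adding the $g_i$ preserves convexity. We obtain

$$\phi(z)=\phi_0(z)+\sum_p\varphi_p(y_p)+O(1/T).$$

Here $\phi_0$ is affine, with coefficients within $o(1)$ of those of the constant 1. Each $\varphi_p$ is convex on $[-\sigma,\sigma]$, with $\varphi_p(0)=\varphi_p'(0)=0$, and $\sum_p\|\varphi_p''\|_\infty=O(1)$.

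For a small constant $r_0\le\sigma$, put density $\varphi_p''/2$ on each segment $\{p\}\times[-r_0,r_0]$. The total mass is $O(r_0)$. Apart from an affine function, this segment contributes at most $\varphi_p(y_p)$ to $H_\mu$, with equality for $|y_p|\le r_0$. The affine functions have total size $O(r_0)$.

Complete $\mu$ with masses $m_\pm$ close to $\pm e$, having first moments $S_\pm$. They contribute to $H_\mu$ the affine function

$$\langle(\theta,1),S_+-S_-\rangle-b(m_+-m_-).$$

Matching $\phi_0$ determines the differences of the masses and of the moments. Requiring total mass one and mean zero determines their sums. The solution is $(m_\pm,S_\pm)=(\frac12,\pm\frac e2)+O(r_0)+o(1)$.

Realize it by putting mass $1/4$ at $\pm e$, and the remainder on the vertices of a regular simplex of radius $\sqrt{r_0}$ centered there. Each vertex receives $\frac1{4(d+1)}+O(\sqrt{r_0})+o(1)$, which is positive for small $r_0$. Finally, $\ell((e,-e),\mu)=O(r_0)\le\delta$ when $r_0$ is small enough. □

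### A.2 Proof of Lemma 5.3

Cut each nondegenerate segment into $T$ equal pieces. List all pieces, segment by segment, as the leaves of a balanced binary tree. Extend $\mu_t$ to all later times by adding mass equally to all leaves.

For a node $v$, let $t_v(i)$ be the first time at which its mass equals $i$. Route the points one by one from the root. Of the first $i$ points reaching $v$, send $\lfloor\mu_{t_v(i)}(v_{\rm left})\rfloor$ to the left child. This is consistent because the quantity increases by 0 or 1 with $i$.

By monotonicity, the error between count and mass at a child exceeds the error at its parent by at most 1. Every node therefore has error $O(\log T)$, and every interval of leaves has error $O(\log^2T)$.

Place each point in the piece it reaches. Moving mass within pieces changes a Lipschitz integral by $O(1)$. Along the list of leaves, a bounded Lipschitz function has total variation $\tilde O(1)$. Summation by parts completes the proof. □

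## Bibliography

[1] G. Rom. *Online Clustering*. MSc dissertation, University of Oxford, 2019.

[2] V. Cohen-Addad, B. Guedj, V. Kanade, and G. Rom. Online k-means clustering. *AISTATS*, 2021. arXiv:1909.06861.

[3] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. *COLT*, pages 618–638, 2013.

[4] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016. arXiv:1504.02089.

[5] A. Cohen and S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[7] M. C. Jones. Student's simplest distribution. *The Statistician*, 51:41–49, 2002.

[8] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

[9] D. Fotakis, G. Piliouras, and S. Skoulakis. Efficient online learning for dynamic k-clustering. *ICML*, 2021. arXiv:2106.04336.

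[10] R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta. Online k-means clustering on arbitrary data streams. *ALT*, 2023. arXiv:2102.09101.

[11] N. Gogate, A. Lu, D. P. Woodruff, and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

[12] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
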